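# Entrywise step-lengths for the Karcher mean of almost commuting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Richardson-like iteration for the Karcher mean of $k$ positive definite $n\times n$ matrices can converge quadratically for commuting data, but small commutators do not give it a small convergence factor. We replace its scalar step-length by one step-length for each entry of the residual, written in a system of $N$ vectors. Let $\eta$ bound the commutators of the logarithms of the data, normalized at the mean, and let $s=n/(N-n+1)$. For $n\le N<2n$ we construct an iteration of this form, with cost $O(kn^3)$ per step, whose local convergence factor is at most $C_k\sqrt{\eta s\log(2s)}$, whatever the condition numbers. For complex data with $k\ge4$, $n\ge 28$ and $n\le N\le 5n/4$, we give examples on which every iteration of this form has factor at least $c_k\min\{1,\sqrt{\eta s}\}$. Thus no choice of a basis makes the factor tend to zero with $\eta$ uniformly in $n$, while any fixed proportion of additional vectors does. This last conclusion also holds for real data with $k\ge6$.

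*Keywords:* Karcher mean; almost commuting matrices; preconditioning; tight frame; lower bound

## 1. Introduction

Positive definite matrices to be averaged are often close to being simultaneously diagonalizable. This occurs for covariance matrices in signal processing, where approximate joint diagonalization has been used to approximate their geometric mean [5]. We ask how much an iteration for the exact mean can gain from this property.

Let $A_1,\dots,A_k\in\mathbb F^{n\times n}$ be Hermitian positive definite, where $\mathbb F=\mathbb R$ or $\mathbb C$. Their Karcher mean $G$ is the unique positive definite solution of

$$R(X):=\sum_{i=1}^k\log(X^{1/2}A_i^{-1}X^{1/2})=0 .$$

Bini and Iannazzo [1] compute $G$ by the iteration

$$X_{\nu+1}=X_\nu-\vartheta X_\nu^{1/2}R(X_\nu)X_\nu^{1/2}. \tag{1}$$

They bound its local convergence factor through the condition numbers of the matrices $G^{-1/2}A_iG^{-1/2}$. They also show that $\vartheta=1/k$ gives quadratic convergence if $X_0,A_1,\dots,A_k$ commute, and that this choice may diverge after a small perturbation of such data.

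Sharper bounds for the relevant Hessian, again in terms of condition numbers, are given in [16], together with a quasi-Newton method. Newton-type methods, which solve a linear system with order $n^2$ unknowns at each step, are compared with first-order methods in [11]. Recently, (1) has been shown to converge at a rate independent of $n$ when $\vartheta$ is chosen from common spectral bounds for the data and $X_0$ [7]. The rate bounds of [1, 7, 16] do not improve as the commutators tend to zero.

For commuting data there is a natural remedy. One writes the residual in a common eigenbasis and gives each entry its own step-length. This leads us to the iterations

$$X_{\nu+1}=X_\nu-X_\nu^{1/2}\,\Theta(R(X_\nu))\,X_\nu^{1/2},\qquad \Theta(E)=V^*\big(T\circ(VEV^*)\big)V, \tag{2}$$

where $V\in\mathbb F^{N\times n}$, the matrix $T\in\mathbb R^{N\times N}$ is symmetric, and $\circ$ is the entrywise product. If $V=I$ and all the entries of $T$ equal $\vartheta$, this is (1). The case $N=n$ includes every approximate joint diagonalizer, unitary or not.

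We prove that for $k\ge4$ complex matrices, or $k\ge6$ real ones, the remedy fails with $N=n$. There are data with bounded condition numbers and arbitrarily small commutators for which the convergence factor stays above a positive constant, for all $V$ and $T$. On the other hand, $\gamma n$ additional rows, for any fixed $\gamma>0$, give a factor bounded by a multiple of the square root of the commutators. The multiple depends only on $k$ and $\gamma$. For complex data, fixed $k\ge4$ and small $\gamma$, our bounds agree up to a factor of order $\sqrt{\log(1/\gamma)}$.

These results draw on the theory of almost commuting matrices. Two almost commuting Hermitian matrices are close to commuting ones, uniformly in $n$ [15, 12]. This is false for three [6, 4], and there are obstructions for real matrices as well [2]. Our examples contain spin matrices and their analogues on the four-sphere [3], and the inertia argument that we apply to them comes from [4, 10]. What we add is a reduction from the convergence factor, for arbitrary $V$ and $T$, and a count of the rows needed to remove the obstruction. The idea of avoiding a topological obstruction by a tight frame appears in the theory of periodic Wannier functions [13]. We do not know of an earlier estimate for arbitrary matrices like Proposition 5 below.

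Section 2 states the main results, which are proved in Sections 3 and 4. Section 5 deals with the cost of the construction and with its use when $G$ is unknown. Section 6 lists the remaining questions.

We end this section with some notation. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $[Y,Z]=YZ-ZY$. Inequalities between Hermitian matrices refer to the semidefinite order. The letter $C$ denotes absolute constants, and $C_k,c_k$ denote positive constants depending only on $k$. For $K$ Hermitian, $t$ real and $Z\ge aI>0$, the usual integral representations give

$$\|[e^{\mathrm itK},Y]\|\le|t|\,\|[K,Y]\|,\quad \|[Z^{-1/2},Y]\|\le\frac{\|[Z,Y]\|}{2a^{3/2}},\quad \|[\log Z,Y]\|\le\frac{\|[Z,Y]\|}{a}. \tag{3}$$

## 2. Solving the Karcher equation with entrywise steps

Set $L_i=\log(G^{-1/2}A_iG^{-1/2})$, so that $\sum_iL_i=0$. We call the data *$\eta$-commuting* if $\|[L_i,L_j]\|\le\eta$ for all $i,j$. Define the self-adjoint operators

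$$\mathcal D_i(E)=[L_i,E],\qquad H=\sum_{i=1}^kh(\mathcal D_i),\qquad h(x)=\frac x2\coth\frac x2,\quad h(0)=1 .$$

Since $h$ is even and $h\ge1$, the operator $H$ preserves Hermitian matrices and $H\ge kI$. The next lemma is a form of [1, Theorem 1]. We include a proof covering complex data.

**Lemma 1.** *Write $X_\nu=G^{1/2}(I+E_\nu)G^{1/2}$. Then (2) satisfies*
$$E_{\nu+1}=(I-\Theta H)E_\nu+O(\|E_\nu\|^2).$$

*Proof.* Let $X=G^{1/2}(I+E)G^{1/2}$. The matrix $R(X)$ is similar, through $X^{1/2}G^{-1/2}=I+O(\|E\|)$, to $\sum_i\log(e^{-L_i}(I+E))$, which vanishes at $E=0$. In an eigenbasis of $L_i$, with eigenvalues $\lambda_a$, the derivative of the $i$th term multiplies $E_{ab}$ by $x/(e^x-1)=h(x)-x/2$, where $x=\lambda_a-\lambda_b$. Since $\sum_i\mathcal D_i=0$, we get $R(X)=H(E)+O(\|E\|^2)$. Substitution in (2) gives the claim. $\square$

The *local convergence factor* $\rho(V,T)$ is the spectral radius of $I-\Theta H$ on the Hermitian matrices in $\mathbb F^{n\times n}$. Since $\Theta$ is self-adjoint, on this space we have

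$$\rho(V,T)=\|I-H^{1/2}\Theta H^{1/2}\|. \tag{4}$$

Hence, if $\rho(V,T)<1$, the iteration converges locally with this factor in the norm $\|H^{1/2}(\cdot)\|_F$.

A scalar step-length can be poor even for $\eta=0$. Take $A_1=A_2^{-1}=\operatorname{diag}(c^{1/2},c^{-1/2})$ and $A_i=I$ for $i>2$. Then $H$ has the eigenvalues $k$ and $k-2+2h(\log c)$, so the factor of (1) with the best $\vartheta$ tends to $1$ as $c\to\infty$. Entrywise step-lengths remove this dependence on the condition numbers.

**Theorem 2.** *Let $A_1,\dots,A_k\in\mathbb F^{n\times n}$ be $\eta$-commuting, let $n\le N<2n$, and set $s=n/(N-n+1)$. There exist $V\in\mathbb F^{N\times n}$ with $V^*V=I$ and a real symmetric $T$ such that*
$$\rho(V,T)\le\tanh\Big(C_k\sqrt{\eta\,s\log(2s)}\Big).$$

The proof is constructive. Section 5 shows that $V$ and $T$ can be obtained at the expected cost of a bounded number of steps of (1). The next result limits any further improvement.

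**Theorem 3.** *Let $\eta>0$.*

*(a) Let $\mathbb F=\mathbb C$, $k\ge4$, $n\ge28$, $n\le N\le5n/4$ and $s=n/(N-n+1)$. There are $\eta$-commuting data of size $n$ such that, for every $V\in\mathbb C^{N\times n}$ and every real symmetric $T$,*
$$\rho(V,T)\ge c_k\min\{1,\sqrt{\eta s}\}.$$

*(b) Let $\mathbb F=\mathbb R$, $k\ge6$ and $0<\gamma\le1/8$. For infinitely many $n$ there are $\eta$-commuting data of size $n$ such that, for every $N\le(1+\gamma)n$, every $V\in\mathbb R^{N\times n}$ and every real symmetric $T$,*
$$\rho(V,T)\ge c_k\min\{1,\eta^{1/2}\gamma^{-1/4}\}.$$

*In both cases $G=I$, $e^{-k}I\le A_i\le e^kI$ and $\|[A_i,A_j]\|\le e^{2k}\eta$.*

In Theorem 3 the matrices $V$ and $T$ may depend on the data in any way. No orthogonality, positivity or boundedness is assumed.

Consider first $N=n$. For complex data with $k\ge4$, the best factor in the worst case lies between $c_k\min\{1,\sqrt{\eta n}\}$ and $C_k\sqrt{\eta n\log(2n)}$. It is therefore bounded away from zero once $n\ge\max\{28,1/\eta\}$. For real data with $k\ge6$, part (b) with $\gamma=\min\{\eta^2,1/8\}$ gives the lower bound $c_k$ for every $\eta>0$.

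If instead $N=\lfloor(1+\gamma)n\rfloor$ with $0<\gamma<1$, then $s<1/\gamma$. Theorem 2 gives the factor $C_k\sqrt{\eta\gamma^{-1}\log(2/\gamma)}$ for all $n$.

The hypothesis $k\ge4$ in part (a) is necessary. Kachkovskiy and Safarov [12] proved that any two complex Hermitian matrices $Y,Z$ lie within $C\|[Y,Z]\|^{1/2}$ of a commuting Hermitian pair. For $k=3$, apply this to $L_1,L_2$ and recall that $L_3=-L_1-L_2$. Lemma 4 below then gives a unitary $V$ with $\rho(V,T)\le C\sqrt\eta$.

### 2.1. Measuring the commutators

In [1], almost commuting means that $\|[A_i,A_j]\|$ is small. If $aI\le A_i\le bI$, this implies our condition with
$$\eta\le K^2\max_{i,j}\|[A_i,A_j]\|,$$
where $K$ depends only on $a$ and $b$.

To see this, let $Y$ be Hermitian, $y=\max_i\|[Y,A_i]\|$ and $U=e^{\mathrm itY}$ with $t$ small. By (3), $UA_iU^*$ lies between $(1\pm|t|y/a)A_i$. The Karcher mean is unitarily invariant, homogeneous and monotone [14], so $UGU^*$ lies between $(1\pm|t|y/a)G$. Letting $t\to0$ gives $\|[Y,G]\|\le by/a$, and then (3) gives $\|[Y,L_j]\|\le Ky$. It remains to use this inequality first with $Y=A_l$ and then with $Y=L_l$.

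## 3. Proof of Theorem 2

We first show that it is enough to intertwine the $L_i$, approximately, with diagonal matrices. The norms of the $L_i$ do not enter the estimate.

**Lemma 4.** *Let $V^*V=I$, and let $\Lambda_i=\operatorname{diag}(\lambda_{i,1},\dots,\lambda_{i,N})$ be real matrices with $\|\Lambda_iV-VL_i\|\le\delta$ for all $i$. Set $\mu=1+2\delta$, and let $\Theta_0$ be the operator in (2) associated with $V$ and*
$$(T_0)_{ab}=\Big(\sum_{i=1}^kh(\lambda_{i,a}-\lambda_{i,b})\Big)^{-1}.$$
*Then the eigenvalues of $\Theta_0H$ lie in $[\mu^{-1},\mu]$. For $T=2T_0/(\mu+\mu^{-1})$ one has $\rho(V,T)\le\tanh(2\delta)$.*

*Proof.* We claim that, if $\|Z\|\le1$ and $P,Q$ are self-adjoint with $\|PZ-ZQ\|\le\varepsilon$, then

$$Z^*h(P)Z\le(1+\varepsilon)h(Q). \tag{5}$$

From $\|PZu\|\le\|Qu\|+\varepsilon\|u\|$ we obtain $Z^*P^2Z\le(1+\varepsilon)(Q^2+\varepsilon I)$. The function
$$g(t)=h(\sqrt t)=1+\sum_{m\ge1}\frac{2t}{t+4\pi^2m^2}$$
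is nonnegative and operator monotone on $[0,\infty)$. For such functions Hansen's inequality [9] states that $Z^*g(Y)Z\le g(Z^*YZ)$ whenever $Y\ge0$ and $\|Z\|\le1$. Thus
$$Z^*h(P)Z\le g\big((1+\varepsilon)(Q^2+\varepsilon I)\big).$$
Since $\coth$ decreases on $(0,\infty)$, we have $g((1+\varepsilon)t)\le\sqrt{1+\varepsilon}\,g(t)$. Since $g(t)^2-t/4=(t/4)/\sinh^2(\sqrt t/2)$ decreases and $g\ge1$, we also have $g(t+\varepsilon)\le\sqrt{1+\varepsilon}\,g(t)$. This proves (5).

Let $W(E)=VEV^*$, which is an isometry for the Frobenius norm. On $N\times N$ matrices define $\widetilde{\mathcal D}_i=[\Lambda_i,\cdot\,]$ and $\widetilde H=\sum_ih(\widetilde{\mathcal D}_i)$. Then $\Theta_0=W^*\widetilde H^{-1}W$ and $\|\widetilde{\mathcal D}_iW-W\mathcal D_i\|\le2\delta$. Apply (5) with $Z=W$ and with $Z=W^*$, and sum over $i$, to get
$$W^*\widetilde HW\le\mu H,\qquad WHW^*\le\mu\widetilde H .$$
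The first inequality gives $\Theta_0\ge(W^*\widetilde HW)^{-1}\ge\mu^{-1}H^{-1}$. The second says that $\|\widetilde H^{-1/2}WH^{1/2}\|^2\le\mu$, that is, $H^{1/2}\Theta_0H^{1/2}\le\mu I$. After rescaling,
$$\rho(V,T)\le\frac{\mu-\mu^{-1}}{\mu+\mu^{-1}}=\tanh(\log\mu)\le\tanh(2\delta).\qquad\square$$

The main step is to find such a $V$ with few rows.

**Proposition 5.** *Let $K_1,\dots,K_k\in\mathbb F^{n\times n}$ be Hermitian, with $\|[K_i,K_j]\|\le\tau$ for all $i,j$, where $0<\tau\le1/2$. There exist a matrix $V$ over $\mathbb F$, with $V^*V=I$ and at most $n+C_kn\tau\log(1/\tau)$ rows, and real diagonal matrices $\Lambda_i$ such that*
$$\|\Lambda_iV-VK_i\|\le Ck,\qquad i=1,\dots,k .$$

We localize in the spectra of $K_1,\dots,K_k$, one after the other, by windows with thin overlaps. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$, and set
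$$\varphi(x)=\sin\chi(x/\tau)\,\cos\chi((x-1)/\tau).$$
Then $\varphi$ is supported in $[0,1+\tau]$, equals $1$ on $[\tau,1]$, and satisfies $\sum_{m\in\mathbb Z}\varphi(x-m)^2=1$. Estimating the $L^1$ norms of $\varphi,\varphi',\varphi'''$, we find for $\widehat\varphi(\xi)=\int\varphi(x)e^{-\mathrm i\xi x}dx$ that

$$|\widehat\varphi(\xi)|\le C\min\{1,\ |\xi|^{-1},\ \tau^{-2}|\xi|^{-3}\}. \tag{6}$$

Let $t_1,\dots,t_k$ be independent and uniformly distributed in $[0,1]$. For $m\in\mathbb Z$ and $\mathbf m=(m_1,\dots,m_j)\in\mathbb Z^j$, define
$$P_{i,m}=\varphi(K_i-(t_i+m)I),\qquad F_{\mathbf m}=P_{1,m_1}\cdots P_{j,m_j}.$$
Only finitely many of these matrices are nonzero. Moreover, $\sum_mP_{i,m}^2=I$ and $\sum_{\mathbf m\in\mathbb Z^j}F_{\mathbf m}^*F_{\mathbf m}=I$.

**Lemma 6.** *(i) There is an absolute constant $C_0\ge1$ such that, for all $i,j$ and all vectors $u$,*
$$\sum_m\|[P_{j,m},K_i]u\|^2\le C_0^2\|u\|^2.$$

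*(ii) There is a random variable $D\ge0$, with expectation at most $Ck^3n\tau\log(1/\tau)$, with the following property. For every $j\le k$ and $0<\kappa<1$, the matrices $F_{\mathbf m}$, $\mathbf m\in\mathbb Z^j$, have altogether at most $n+D/\kappa$ singular values greater than $\sqrt\kappa$.*

*Proof.* (i) By the Poisson summation formula,
$$\sum_me^{\mathrm im\omega}P_{j,m}=\sum_{\xi\in\omega+2\pi\mathbb Z}\widehat\varphi(\xi)e^{\mathrm i\xi(K_j-t_jI)}.$$
By (3) and (6), the commutator of the right-hand side with $K_i$ has norm at most $\tau\sum_\xi|\xi\widehat\varphi(\xi)|\le C_0$, uniformly in $\omega$. Parseval's identity in $\omega$ gives (i).

(ii) For $i<l$ put
$$a_i^2=\sum_{m\ne m'}\|P_{i,m}P_{i,m'}\|_F^2,\qquad b_{il}^2=\sum_{m,m'}\|[P_{i,m},P_{l,m'}]\|_F^2,$$
with $a_k$ defined in the same way, and let
$$D=\sum_{i=1}^k\Big(a_i+2\sum_{l>i}b_{il}\Big)^2 .$$
The quantity $a_i^2$ is at most the number of eigenvalues of $K_i-t_iI$ in $\mathbb Z+[0,\tau]$, so $\mathbb E\,a_i^2\le n\tau$. By Plancherel's theorem in two variables,
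$$\begin{aligned}\mathbb E\,b_{il}^2&=\iint_{\mathbb R^2}\|[\varphi(K_i-tI),\varphi(K_l-t'I)]\|_F^2\,dt\,dt'\\&=\frac1{4\pi^2}\iint_{\mathbb R^2}|\widehat\varphi(\xi)\widehat\varphi(\zeta)|^2\,\|[e^{\mathrm i\xi K_i},e^{\mathrm i\zeta K_l}]\|_F^2\,d\xi\,d\zeta .\end{aligned}$$
By (3), the last squared norm is at most $4n\min\{1,\tau^2\xi^2\zeta^2\}$. Since $\int_{\mathbb R}\zeta^{-2}\min\{1,\lambda^2\zeta^2\}\,d\zeta=4|\lambda|$, inequality (6) yields
$$\mathbb E\,b_{il}^2\le Cn\tau\int_{\mathbb R}|\xi|\,|\widehat\varphi(\xi)|^2d\xi\le Cn\tau\log(1/\tau).$$
The bound for $\mathbb E\,D$ follows from the Cauchy–Schwarz inequality.

Now fix $j$ and let $E_{\mathbf m}=F_{\mathbf m}^*F_{\mathbf m}$. These matrices sum to $I$, so

$$\sum_{\mathbf m}\operatorname{tr}(E_{\mathbf m}-E_{\mathbf m}^2)=\sum_{\mathbf m\ne\mathbf m'}\|F_{\mathbf m}F_{\mathbf m'}^*\|_F^2\le\sum_{i=1}^j\ \sum_{\mathbf m,\mathbf m':\,m_i\ne m_i'}\|F_{\mathbf m}F_{\mathbf m'}^*\|_F^2 . \tag{7}$$

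Measure a family of matrices by the square root of the sum of their squared Frobenius norms. This norm is unchanged if the family is multiplied, on either side, by $P_{l,m}$ with a new summation index $m$. In the product
$$F_{\mathbf m}F_{\mathbf m'}^*=P_{1,m_1}\cdots P_{j,m_j}P_{j,m_j'}\cdots P_{1,m_1'},$$
move $P_{i,m_i}$ to the right until it meets $P_{i,m_i'}$. For each $l$ with $i<l\le j$ this requires two exchanges, and each changes the family by at most $b_{il}$ in norm. The final family, restricted to $m_i\ne m_i'$, has norm $a_i$. Hence (7) is at most $D$.

Finally, $\lambda+\lambda(1-\lambda)/\kappa$ is nonnegative on $[0,1]$ and at least $1$ on $(\kappa,1]$. Summing it over the eigenvalues of all the $E_{\mathbf m}$ gives (ii). $\square$

*Proof of Proposition 5.* The threshold $\kappa$, which depends only on $k$, will be fixed below. We build matrices $V_0,\dots,V_k$ with $n$ columns. The rows of $V_j$ are grouped in blocks $B_{\mathbf m}$ with labels $\mathbf m\in\mathbb Z^j$, and $V_0=I$ is a single block.

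Given $V_{j-1}$, form the blocks $B_{\mathbf m}P_{j,m}$, with labels $(\mathbf m,m)$. Using the singular value decomposition, multiply each of them on the left by a unitary matrix so that its rows become orthogonal. The rows of norm greater than $\sqrt\kappa$ form $V_j$, and the remaining rows form a matrix $W_j$. Thus

$$V_j^*V_j+W_j^*W_j=\sum_mP_{j,m}V_{j-1}^*V_{j-1}P_{j,m}. \tag{8}$$

By induction, $\|V_j\|\le1$ and $\|W_j\|\le1$.

*The number of rows.* Each block $B_{\mathbf m}$ is $F_{\mathbf m}$ multiplied on the left by a contraction. By Lemma 6(ii), every $V_j$ has at most $n+D/\kappa$ rows. By Markov's inequality, $D\le Ck^3n\tau\log(1/\tau)$ with probability at least $1/2$. We fix shifts $t_i$ with this property.

*The intertwining error.* For $i\le j$, let $\Lambda_i$ multiply each row with label $\mathbf m$ by $t_i+m_i+1$. We claim that

$$\|\Lambda_iV_j-V_jK_i\|,\ \|\Lambda_iW_j-W_jK_i\|\le1+(j-i)C_0\le\Delta:=kC_0 . \tag{9}$$

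Unitary transformations within blocks and deletion of rows do not increase these norms. It is therefore enough to consider the matrix obtained by stacking $V_{j-1}P_{j,m}$, $m\in\mathbb Z$. For $i=j$, its error is the stack of
$$V_{j-1}P_{j,m}\big((t_j+m+1)I-K_j\big),$$
which has norm at most $1$ because $\varphi$ is supported in $[0,2]$. For $i<j$, its error is the stack of
$$(\Lambda_iV_{j-1}-V_{j-1}K_i)P_{j,m}+V_{j-1}[K_i,P_{j,m}].$$
By Lemma 6(i), its norm exceeds the previous error by at most $C_0$. This proves (9).

*The discarded rows.* Let $Z=W_jW_j^*$. Each block of $Z$ has norm at most $\kappa$, and $\|[\Lambda_i,Z]\|\le2\Delta$ by (9). Let $\xi_1,\dots,\xi_j$ be independent random variables with density proportional to $(\sin(\xi/4)/\xi)^4$. They have a finite first absolute moment $\sigma$, and their characteristic function vanishes outside $(-1,1)$. Set
$$\ell=\lceil8k^2\Delta\sigma\rceil,\qquad \kappa=\frac1{4k(2\ell)^k},\qquad U=\exp\Big(\frac{\mathrm i}\ell\sum_{i\le j}\xi_i\Lambda_i\Big),\qquad Z'=\mathbb E\,(UZU^*).$$
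By (3), $\|Z-Z'\|\le2k\Delta\sigma/\ell\le1/(4k)$. The block $(\mathbf m,\mathbf m')$ of $Z'$ has norm at most $\kappa$, and it vanishes unless $|m_i-m_i'|<\ell$ for all $i$. Hence $\|Z'\|\le(2\ell)^k\kappa=1/(4k)$, and $\|W_j\|^2\le1/(2k)$.

*Normalization.* By (8) and induction, $V_j^*V_j\ge(1-j/(2k))I$. Thus $S=V_k^*V_k$ satisfies $I/2\le S\le I$, and $\|[S,K_i]\|\le2\Delta$ by (9). The matrix $V=V_kS^{-1/2}$ satisfies $V^*V=I$, and (3) gives
$$\|\Lambda_iV-VK_i\|\le\sqrt2\,\Delta+\|[K_i,S^{-1/2}]\|\le3\sqrt2\,\Delta .\qquad\square$$

We can now prove Theorem 2. If $\eta=0$, use a common eigenbasis of the $L_i$ in Lemma 4. Otherwise, choose $\tau=c_k/(s\log(2s))$. Since $s\ge1$, we can take $c_k$ so small that $\tau\le1/2$ and the number of additional rows in Proposition 5 is less than $n/s=N-n+1$. Apply the proposition to $K_i=\sqrt{\tau/\eta}\,L_i$ and rescale the $\Lambda_i$. We obtain a matrix $V$ with at most $N$ rows that satisfies the hypothesis of Lemma 4 with $\delta=Ck\sqrt{\eta/\tau}$. In both cases we append zero rows if necessary, and the theorem follows.

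## 4. Proof of Theorem 3

Set $(d,q)=(3,2)$ if $\mathbb F=\mathbb C$ and $(d,q)=(5,4)$ if $\mathbb F=\mathbb R$, so that $k\ge d+1$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, with $\sigma_2$ imaginary. Define $q\times q$ matrices $\Gamma_1,\dots,\Gamma_d$ and $\Omega$ as follows.

- If $d=3$, let $\Gamma_a=\sigma_a$ and $\Omega=0$.
- If $d=5$, let $\Gamma_a=\sigma_a\otimes\sigma_2$ for $a\le3$, $\Gamma_4=I\otimes\sigma_1$, $\Gamma_5=I\otimes\sigma_3$ and $\Omega=\mathrm i\sigma_2\otimes I$.

The $\Gamma_a$ are traceless, Hermitian, anticommuting involutions. Hence every real linear combination of them has at most $q/2$ positive eigenvalues.

For $M\ge1$, let $S_a$ be the restriction of $M^{-1}\sum_{j=1}^M\Gamma_a^{(j)}$ to the symmetric tensors in $(\mathbb C^q)^{\otimes M}$, where $\Gamma_a^{(j)}$ acts on the $j$th factor. These Hermitian matrices have size $n_M=\binom{M+q-1}{q-1}$, and

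$$\|S_a\|\le1,\qquad\|[S_a,S_b]\|\le2/M. \tag{10}$$

They are well known [10, 3]. We verify the properties that we need.

**Lemma 7.** *Let $B=\sum_a\Gamma_a\otimes S_a$. The number of eigenvalues of $B$ that are at least $1$ is at least $n_M+1$ if $d=3$, and at least $2n_M+M+2$ if $d=5$. If $d=5$ and $M$ is even, the $S_a$ are real in a suitable orthonormal basis.*

*Proof.* In both cases

$$\sum_a(\Gamma_a)_{ij}(\Gamma_a)_{lm}=2\delta_{im}\delta_{jl}+2\Omega_{il}\Omega_{jm}-\delta_{ij}\delta_{lm}. \tag{11}$$

For $d=3$, this expresses that $I,\sigma_1,\sigma_2,\sigma_3$ form an orthogonal basis of $\mathbb C^{2\times2}$. For $d=5$, it expresses that $I,\Gamma_1,\dots,\Gamma_5$ form an orthogonal basis of the six-dimensional range of the orthogonal projection $Y\mapsto(Y+\Omega Y^T\Omega^T)/2$.

Identify the space on which $B$ acts with the polynomials in $z,w\in\mathbb C^q$ that are linear in $z$ and homogeneous of degree $M$ in $w$. Then $MS_a$ acts as $w^T\Gamma_a\partial_w$, and (11) gives
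$$MB=2(z^T\partial_w)(w^T\partial_z)+2(z^T\Omega w)(\partial_z^T\Omega\,\partial_w)-(M+2)I .$$

Let $\psi(w)$ be homogeneous of degree $M+1$. By Euler's identity and the skew-symmetry of $\Omega$, the polynomial $(z^T\partial_w)\psi$ is an eigenvector of $MB$ with eigenvalue $M$. These polynomials form a space of dimension $n_{M+1}$, which equals $n_M+1$ for $d=3$.

For $d=5$, let $\psi(w)$ be homogeneous of degree $M-1$. The polynomial $(z^T\Omega w)\psi$ is annihilated by $w^T\partial_z$ and is mapped to $(M+3)\psi$ by $\partial_z^T\Omega\,\partial_w$. It is thus an eigenvector of $MB$ with eigenvalue $M+4$. The count follows from $n_{M+1}+n_{M-1}=2n_M+M+2$.

Finally, for $d=5$ the antiunitary map $u\mapsto\Omega\bar u$ commutes with every $\Gamma_a$ and has square $-I$. For even $M$, its $M$th tensor power is an antiunitary involution that commutes with the $S_a$. In an orthonormal basis of its fixed vectors the $S_a$ are real. $\square$

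The next lemma turns an excess of positive eigenvalues into a lower bound for the convergence factor. We append a few common eigenvectors to the $S_a$. They allow us to recover the $S_a$ linearly from $H^{-1}$, to first order.

**Lemma 8.** *There exist $r_k\in(0,1]$ and $c_k>0$ with the following property. Let $S_1,\dots,S_d$ be Hermitian matrices over $\mathbb F$, of size $n-d-1$, satisfying (10). Suppose that $B=\sum_a\Gamma_a\otimes S_a$ has more than $qN/2$ eigenvalues that are at least $1$. Then, for $0<r\le r_k$, there are $(8r^2/M)$-commuting data of size $n$, with $G=I$ and $\|L_i\|\le k$, such that*
$$\rho(V,T)\ge c_kr$$
*for every $V\in\mathbb F^{N\times n}$ and every real symmetric $T$.*

*Proof.* Set $L_a'=rS_a$ for $a\le d$, $L_{d+1}'=-r\sum_aS_a$, and $L_i'=0$ for $i>d+1$. Define $y^{(0)},\dots,y^{(d)}\in\mathbb R^k$ by $y^{(0)}=0$ and, for $a\ge1$,
$$y^{(a)}_a=1-k,\qquad y^{(a)}_i=1\quad(i\ne a).$$
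Let
$$L_i=L_i'\oplus\operatorname{diag}(y_i^{(0)},\dots,y_i^{(d)}),\qquad A_i=e^{L_i}.$$
Since $\sum_iL_i=0$, the Karcher mean is $I$. The bounds on the norms and the commutators follow from (10).

Fix $V$ and $T$, and write $\rho=\rho(V,T)$. By (4) and $H\ge I$, we have $\|\Theta-H^{-1}\|\le\rho$ on Hermitian matrices. Let $V'$ consist of the first $n-d-1$ columns of $V$. For $a=0,\dots,d$, let $e_a$ be the coordinate vector corresponding to $y^{(a)}$, and define
$$F_a=\sum_{i=1}^kh(L_i'-y_i^{(a)}I),\qquad D_a=\operatorname{diag}\Big(\sum_{l=1}^NT_{jl}\,|(Ve_a)_l|^2\Big)_{j=1}^N .$$
For a unit vector $u$ in the first direct summand we have $H(ue_a^*)=(F_au)e_a^*$. Consequently,
$$\langle ue_a^*,H^{-1}(ue_a^*)\rangle=u^*F_a^{-1}u,\qquad\langle ue_a^*,\Theta(ue_a^*)\rangle=u^*V'^*D_aV'u .$$
We claim that

$$\|F_a^{-1}-V'^*D_aV'\|\le2\rho. \tag{12}$$

If $\mathbb F=\mathbb C$, this is immediate. Indeed, $\mathbb C^{n\times n}$ is the complexification of the space of Hermitian matrices, so $\Theta-H^{-1}$ has the same norm on both spaces.

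If $\mathbb F=\mathbb R$, put $E=(ue_a^T+e_au^T)/\sqrt2$. The identity
$$\langle ue_a^T,\Psi(ue_a^T)\rangle=\langle E,\Psi(E)\rangle-\langle uu^T,\Psi(e_ae_a^T)\rangle$$
holds for $\Psi=\Theta$ by direct expansion, using the symmetry of $T$. It also holds for $\Psi=H^{-1}$, because $H^{-1}(e_ae_a^T)=e_ae_a^T/k$ and $\langle E,H^{-1}(E)\rangle=u^TF_a^{-1}u$. Its right-hand side involves only symmetric matrices of Frobenius norm $1$, so (12) follows.

We now expand in $r$. All remainders are in operator norm, with constants depending only on $k$. Put
$$\alpha=h(k-1)+(k-1)h(1),\qquad\beta=h'(k-1)+h'(1)>0 .$$
Since $\sum_iL_i'=0$, Taylor's formula gives $F_0=kI+O(r^2)$ and $F_a=\alpha I+\beta rS_a+O(r^2)$ for $a\ge1$. As $F_a\ge kI$, it follows that
$$\frac{\alpha^2}\beta\Big(\frac k\alpha F_0^{-1}-F_a^{-1}\Big)=rS_a+O(r^2).$$
Define the real diagonal matrices $D_a'=(\alpha^2/\beta)\big((k/\alpha)D_0-D_a\big)$ and set
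$$B'=(I\otimes V')^*\Big(\sum_{a=1}^d\Gamma_a\otimes D_a'\Big)(I\otimes V').$$
By (12), there is $C_k\ge1$ such that $\|B'-rB\|\le C_k(\rho+r^2)$.

The middle factor of $B'$ is permutation similar to a direct sum of $N$ real linear combinations of the $\Gamma_a$. It therefore has at most $qN/2$ positive eigenvalues, and the same is true of $B'$. But $rB$ has more than $qN/2$ eigenvalues that are at least $r$. Weyl's inequality gives $C_k(\rho+r^2)\ge r$. For $r\le r_k:=1/(2C_k)$ we conclude that $\rho\ge r/(2C_k)$. $\square$

We apply Lemma 8, with $r=\min\{r_k,\sqrt{\eta M/8}\}$, to direct sums of the matrices of Lemma 7.

*Part (a).* Let $p=N-n+5$ and $x=(n-4)/p$. The hypotheses give $x\ge2$ and $x\ge s/6$. Hence $M=\lfloor x\rfloor-1$ satisfies $M\ge1$ and $M\ge x/3\ge s/18$. Split $n-4$ into $p$ integers, each at least $M+1$, and take the direct sum of the triples of Lemma 7 with these sizes. Then (10) holds, and $B$ has at least $n-4+p=N+1$ eigenvalues that are at least $1$. Lemma 8 gives the bound.

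*Part (b).* Let $M$ be the largest even integer with $(M+1)(M+3)\le2/\gamma$. Then $M\ge2$ and $\gamma n_M\le(M+2)/3$. By maximality, $9M^2\ge(M+3)(M+5)>2/\gamma$. Take the direct sum of $p\ge11$ copies of the real quintuple of Lemma 7, so that $n=pn_M+6$. Then $B$ has at least $2n-12+p(M+2)$ eigenvalues that are at least $1$, whereas
$$2N\le2n+\tfrac23\,p(M+2)+\tfrac32 .$$
The first number is the larger one, because $p(M+2)/3\ge44/3>27/2$. Lemma 8 gives the bound.

In both cases $\|L_i\|\le k$, so $\|[A_i,A_j]\|\le e^{2k}\|[L_i,L_j]\|\le e^{2k}\eta$. Theorem 3 is proved.

## 5. Implementation issues

We count arithmetic operations in exact arithmetic, with the usual costs for spectral and singular value decompositions [8]. For $N<2n$, applying $\Theta$ takes four matrix products and one entrywise product. A step of (2) therefore costs $O(kn^3)$, as does a step of (1).

Given the $L_i$ and $\eta>0$, the construction of Section 3 has expected cost $O(kn^3)$. At stage $j$, express the rows of $V_{j-1}$ in an eigenbasis of $K_j$. If $B_{\mathbf m}$ has $r_{\mathbf m}$ rows and $P_{j,m}$ has rank $p_m$, the nonzero part of their product has size $r_{\mathbf m}\times p_m$. Since $\sum r_{\mathbf m}<2n$ and $\sum p_m\le2n$, all the singular value decompositions of this stage cost $O(n^3)$ together. Only the retained rows are transformed back.

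If some stage retains more than $N$ rows, we restart with new shifts. Each attempt succeeds with probability at least $1/2$, and the other estimates in the proof hold for all shifts. Normalizing $V$ costs $O(n^3)$ and forming $T$ costs $O(kn^2)$.

In practice $G$ is unknown, and one uses the matrices $L_i^0=\log(X_0^{-1/2}A_iX_0^{-1/2})$. Let $\eta_0$ be the largest norm of their commutators, which can be computed once at cost $O(k^2n^3)$, and let $\varepsilon_0=\max_i\|L_i^0-L_i\|$. Proposition 5 does not require its matrices to sum to zero, so $V$ and $T$ can be built from the $L_i^0$. The intertwining error for the $L_i$ is then larger by at most $\varepsilon_0$. The eigenvalue enclosure of Lemma 4 gives
$$\rho(V,T)\le\tanh\Big(C_k\sqrt{\eta_0\,s\log(2s)}\Big)+2\varepsilon_0 .$$
Since $\|\Theta\|\le1/k$, the remainder in Lemma 1 is uniform in these choices. Thus, for $X_0$ close enough to $G$, the iteration built at $X_0$ converges from $X_0$, with at most this factor.

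## 6. Conclusions

The fast convergence of the Richardson-like iteration for commuting matrices has a stable counterpart. Entrywise step-lengths in a slightly redundant frame give a local factor $O(\sqrt\eta)$, for fixed $k$, independently of the size and of the condition numbers. The redundancy is necessary for $k\ge4$ complex matrices and for $k\ge6$ real ones. In the complex case, and in the range of Theorem 3(a), we have determined its effect up to the factor $\sqrt{\log(2s)}$.

We do not know whether this logarithm is needed. For real data, the exponents $1/4$ and $1/2$ of $1/\gamma$ in our two bounds differ, and the lower bound does not cover $k\le5$. The constant that we obtain in Theorem 2 is $k^{O(k)}$, and we have not tested the construction numerically. Finally, the lower bounds concern iterations of the form (2). They do not apply to methods that perform several inner iterations at each step.
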